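# Beyond the logarithm: Recovering most sign patterns on a prescribed support

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study noiseless Basis Pursuit on a prescribed support in a real besselian dictionary with $N$ atoms. We prove that most sign patterns are recovered if the 2-Babel function of the support is below a constant and the support keeps a lower Riesz bound whenever $C\log N$ atoms are added to it. The constants depend only on the Bessel and Riesz bounds. The support need not be random and may contain a fixed proportion of the atoms. The coherence need not be small. The order $\log N$ is optimal. A version for infinite dictionaries applies to the wavelet/Wilson dictionary on a bounded time interval. There it gives explicit supports, with order $2^j$ atoms at every large scale $j$, on which most sign patterns are recovered.

## 1. Introduction

Let $\mathbf\Phi=[\mathbf g_i]_{i\in F}$ be a finite or countable family in a real Hilbert space. It is *besselian with bound $B$* if $\|\mathbf\Phi c\|^2\le B\|c\|_2^2$ for all $c\in\ell^2(F)$. A set $J\subseteq F$ has *Riesz bound* $a$ if $\|\mathbf\Phi c\|^2\ge a\|c\|_2^2$ for all $c$ supported in $J$. Throughout, $0<a\le B$.

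Basis Pursuit selects a representation of $X=\mathbf\Phi(S)$ of least $\ell^1$ norm. We say that it *recovers the sign pattern* $s\in\{\pm1\}^I$ if every $S\in\ell^1(F)$ with support $I$ and signs $s$ is the unique minimizer. We ask when this happens for a given set $I$.

Borup, Gribonval and Nielsen [2] approach this question through the setwise Babel functions
$$\mu_p(\mathbf\Phi,I)=\sup_{\ell\notin I}\Big(\sum_{i\in I}|\langle \mathbf g_\ell,\mathbf g_i\rangle|^p\Big)^{1/p}.$$
Consider a union of a wavelet and a Wilson basis, and a support with at most $N_j$ atoms in each time-frequency block at scale $j$. Using $\mu_1$, they prove recovery of all sign patterns when $\sum_jN_j2^{-j/2}$ is small. A block holds about $2^j$ atoms, so this is a square-root bound. The function $\mu_2$ is sensitive only to the proportion $N_j2^{-j}$, but in [2] it yields a guarantee only for thresholding with many channels.

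For a single signal with random signs, $\mu_2$ comes with a logarithm. If $|F|=N$ and $I$ has Riesz bound $a$, the least squares dual certificate and Hoeffding's inequality give recovery under the condition
$$\mu_2(\mathbf\Phi,I)^2\le c\,a^2/\log N.\tag{1}$$
This argument underlies the results of Candès and Romberg [6], Tropp [13] and Candès and Plan [4]. It limits the proportion of active atoms to about $1/\log N$.

Two recent papers reach a constant proportion for very flat matrices. Chen et al. [7] treat random supports for randomly subsampled unitary matrices with entries $O(N^{-1/2})$. The paper [12] obtains the Gaussian phase transition under a fourth-moment condition, which unit-norm tight frames of coherence $O(N^{-1/2})$ satisfy. We know of no earlier general criterion that removes the logarithm for a prescribed support.

The logarithm cannot simply be erased from (1), as the following example shows.

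**Example 1.** Let $q\ge16$ be a power of 2. Take the Dirac and Walsh bases on the group $(\mathbb Z/2)^r$ of order $4q^2$. Let $I$ consist of the Diracs on a subgroup $H$ of order $4q$. Then $B=2$, the atoms of $I$ are orthonormal, and $\mu_2^2=1/q$. After any $q/16$ atoms are added, the matrix of inner products between the two bases has Frobenius norm below $1/2$. The enlarged set therefore has Riesz bound $1/2$.

However, $1_H$ has $\ell^1$ norm $4q$ in the Dirac basis and $2q$ in the Walsh basis. So the constant sign pattern is not recovered.

Now take the orthogonal sum of $q2^{4q}$ copies of this dictionary and support. The properties listed above persist, and $q\asymp\log N$. A random sign pattern is recovered with probability at most $e^{-q}$.

In this example, order $\log N$ additional atoms suffice to create a linear dependence with $I$. Our main result says that, for small $\mu_2$, it is enough to exclude such short dependences in a stable way.

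**Theorem 1.** *Given $a$ and $B$, there are $c,C>0$ with the following property. Let $\mathbf\Phi$ be besselian with bound $B$ and have $N\ge2$ atoms. Let $I\subseteq F$, and let $m\ge C\log N$ be an integer. Suppose that*

1. *$\mu_2(\mathbf\Phi,I)\le c$;*
2. *$I\cup T$ has Riesz bound $a$ whenever $|T|\le m$.*

*Then Basis Pursuit recovers a uniformly random sign pattern on $I$ with probability at least $1-\exp(-am/(128B))$.*

Example 1 shows that the order $\log N$ is optimal. A single copy of it shows that some sign patterns must be excluded. Proposition 2 below shows that the exponent in the probability has the right order.

There is also a version without a dimension.

**Theorem 2.** *Given $a$, $B$ and $\ell_0\ge2$, there is $c>0$ with the following property. Let $\mathbf\Phi=[\mathbf g_i]_{i\in\mathbb N}$ be besselian with bound $B$, and let $I\subseteq\mathbb N$ be finite or infinite. Suppose that*

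1. *$\mu_2:=\mu_2(\mathbf\Phi,I)\le c$;*
2. *for every $\ell\ge\ell_0$, the set $I\cup T$ has Riesz bound $a$ whenever $T\subseteq[\ell,\infty)$ and $|T|\le\log^2\ell$.*

*Then Basis Pursuit recovers a pattern of independent uniform signs on $I$ with probability at least $1-\exp(-a^2/(128\mu_2^2))$.*

The first $\ell_0$ atoms may be arbitrarily coherent. This lets us keep the low-frequency atoms of the wavelet/Wilson dictionary. In Section 3 we obtain deterministic supports in that dictionary with $N_j\asymp2^j$.

When the support is random, the same method handles all signs at once.

**Theorem 3.** *Given $a$ and $B$, there are $p_0,C>0$ with the following property. Let $\mathbf\Phi$ be besselian with bound $B$ and have $N\ge2$ atoms. Suppose that every set of at most $m$ atoms has Riesz bound $a$, where $m\ge C\log N$ is an integer. Let $I$ contain each atom independently with probability $p\le p_0$. Then, with probability at least $1-\exp(-am/(256B))$, Basis Pursuit recovers every $S$ supported in $I$.*

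Thus a worst-case bound of logarithmic order implies recovery on random supports of linear size. An analogue in coding theory is the passage from logarithmic girth to a linear error threshold for LP decoding [1].

The second condition of Theorem 1 is a one-sided form of the weak restricted isometry property of [5], required here only at logarithmic order. For $I=\emptyset$ it is essentially the spread property of [9]. Our proof runs the truncation algorithm of Lyubarskii and Vershynin [10]. They assume an uncertainty principle of order proportional to $N$ and treat every vector. The new step, Lemma 2, shows that order $\log N$ suffices for a typical vector.

## 2. Correcting a random certificate

### 2.1. Fields

Let $\Omega$ be a countable set, let $P$ be a self-adjoint operator on $\ell^2(\Omega)$ with $\|P\|\le1$, and fix $\theta\in(0,1)$. Put
$$\mathcal E=\{h\in\ell^1(\Omega):Ph=h\},\qquad \|x\|_*=\sup\{|\langle x,h\rangle|:h\in\mathcal E,\ \|h\|_1\le1\}.$$
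Clearly $\|x\|_*\le\|x\|_\infty$. A set $\Omega'\subseteq\Omega$ is *$m$-contracting* if $\|Pv\|_2\le\theta^3\|v\|_2$ for every $v$ supported on at most $m$ points of $\Omega'$.

A *field* is an odd 1-Lipschitz map $x:\mathbb R^d\to\ell^2(\Omega)$. We evaluate it at a standard Gaussian vector $\gamma$ and write
$$\sigma(x)=\sup_i(\mathbb Ex_i^2)^{1/2}.$$
Let $\Theta_t(u)=\operatorname{sign}(u)(|u|-t)_+$ be soft thresholding, applied coordinatewise. If $x$ is a field, so is $P1_{\Omega'}\Theta_t(x)$.

We use the following standard facts [3].

- *Gaussian Poincaré inequality.* $\operatorname{Var}f(\gamma)\le\mathbb E|\nabla f(\gamma)|^2$ for Lipschitz $f$.
- *Gaussian isoperimetry.* If $\mathbb P(\gamma\in\mathcal Q)\ge1/2$, then $\gamma$ lies within distance $R$ of a point of $\mathcal Q$ with probability at least $1-e^{-R^2/2}$.
- *Convex concentration.* A convex $\kappa$-Lipschitz function of independent variables in $[0,1]$ exceeds its mean by more than $u$ with probability at most $e^{-u^2/(2\kappa^2)}$.
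- The symmetrization and contraction principles for Rademacher sums.

### 2.2. Sketch of the argument

Off the support, the least squares certificate is a multiple of a field with small $\sigma$. Its largest entry may still have size $\sigma\sqrt{\log N}$. We clip the large entries and apply $P$ to the excess, which does not change the pairing with $\mathcal E$. Then we repeat with a lower threshold.

The excess may have a positive proportion of nonzero entries, so the contraction hypothesis does not apply to it. We therefore fix one coordinate. For at least half of the inputs $\gamma$, nothing is clipped near that coordinate. Moving such an input by a distance $R$ creates only $O(R^2)$ large entries there, and the hypothesis does apply to these. Isoperimetry extends the conclusion to all inputs outside a set of measure $e^{-R^2/2}$.

### 2.3. Two lemmas

**Lemma 1.** *For every field $x$ and every $t>0$,*
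$$\sigma\big(P1_{\Omega'}\Theta_t(x)\big)^2\le\sup_{i\in\Omega'}\mathbb P(|x_i|\ge t).$$

*Proof.* The function $f=\sum_{i\in\Omega'}P_{ji}\Theta_t(x_i)$ is odd, so it has mean zero. Fix $\gamma$. Since $x(\gamma)\in\ell^2$, all coordinates with $|x_i(\gamma)|<t$ stay below $t$ in a common neighborhood of $\gamma$. By Cauchy–Schwarz, almost everywhere
$$|\nabla f|^2\le\sum_{i\in\Omega'}P_{ji}^2\,1_{\{|x_i|\ge t\}}.$$
Apply the Poincaré inequality and use $\sum_iP_{ji}^2\le1$. □

**Lemma 2.** *There is a constant $C_\theta$ with the following property. Let $0<t\le1$ and $R\ge2$, and let $\Omega'$ be $(4R^2/t^2)$-contracting. Let $x$ be a field with*
$$\sigma(x)\le\exp\big(-C_\theta\log^2(R/t)\big).\tag{2}$$
*Then there are a field $x'$ and random vectors $b,z$ such that $\langle x,h\rangle=\langle x'+b+z,h\rangle$ for all $h\in\mathcal E$, and*
$$\sigma(x')\le e^{-R^2/4},\qquad\|b\|_\infty\le\frac t{1-\theta},\qquad z|_{\Omega'}=0,\qquad\sup_i\mathbb E|z_i|\le\sigma(x)^{1/2}.$$

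*Proof.* Let $n$ be the least integer with $\theta^n<t/(2R)$. Put
$$t_r=t\theta^r,\qquad\tau=t_n,\qquad M=\frac{4R^2}{\tau^2},\qquad\eta=\frac{(1-\theta)\theta^{2n}}{2M}.$$
Then $\eta\le\tau/2$. Each of $n$, $\log(1/\tau)$ and $\log(1/\eta)$ is at most a constant, depending on $\theta$, times $\log(R/t)$.

Define the fields $x^0=x$ and $x^{r+1}=P1_{\Omega'}\Theta_{t_r}(x^r)$, and set
$$x'=x^{n+1},\qquad b=\sum_{r=0}^n1_{\Omega'}\big(x^r-\Theta_{t_r}(x^r)\big),\qquad z=\sum_{r=0}^n1_{\Omega\setminus\Omega'}\,x^r.$$
The pairing identity follows from $Ph=h$, and the bound on $b$ is clear. Lemma 1 and Chebyshev's inequality give $\sigma(x^{r+1})\le\sigma(x^r)/t_r$. Hence
$$\sigma(x^r)\le\sigma_1:=\tau^{-n}\sigma(x),\qquad0\le r\le n.$$
For large $C_\theta$, (2) gives $(n+1)\sigma_1\le\sigma(x)^{1/2}$, which is the bound on $z$. By Lemma 1, it remains to prove
$$\mathbb P(|x^n_j|\ge t_n)\le e^{-R^2/2},\qquad j\in\Omega'.\tag{3}$$

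*Step 1: quiet inputs.* Fix $j\in\Omega'$. Define deterministic sets $V_n=\{j\}$ and
$$V_r=V_{r+1}\cup\{i':|P_{ii'}|>\eta\text{ for some }i\in V_{r+1}\},\qquad 0\le r<n.$$
Then $|V_0|\le(1+\eta^{-2})^n$. Let $U_r=\{i:|x_i^r(\gamma)|\ge t_r/2\}$. Call $\gamma$ *quiet* if, for all $0\le r\le n$ and $i\in V_0$,
$$|x^r_i(\gamma)|\le\eta\qquad\text{and}\qquad\sum_{i'\in U_r}P_{ii'}^2\le\eta^2.\tag{4}$$
By Markov's inequality, $\gamma$ fails to be quiet with probability at most
$$(n+1)(1+\eta^{-2})^n\cdot\frac{5\sigma_1^2}{\tau^2\eta^2}.$$
By (2), this is at most $1/2$ when $C_\theta$ is large.

*Step 2: inputs near a quiet one.* Let $\gamma$ be quiet and $|\gamma'-\gamma|\le R$. Write $x^r=x^r(\gamma)$ and $y^r=x^r(\gamma')$, so that $\|y^r-x^r\|_2\le R$. For $r\le n$, the set
$$D_r=\{i:|y_i^r-x_i^r|\ge t_r/2\}$$
has at most $M$ elements. The vector
$$w^r=1_{\Omega'}\big(\Theta_{t_r}(y^r)-\Theta_{t_r}(x^r)\big)$$
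has norm at most $R$ and is supported in $U_r\cup D_r$. Put
$$A_r=\{i\in V_r\cap\Omega':|y^r_i|\ge t_r\},\qquad e_r=\|1_{A_r}y^r\|_2,\qquad u^r=1_{V_r}w^r.$$
On $V_r$ we have $|x^r_i|\le\eta\le t_r/2$. Therefore $A_r\subseteq D_r$ and $u^r=1_{A_r}\Theta_{t_r}(y^r)$. In particular,
$$\|u^r\|_2\le e_r,\qquad|\operatorname{supp}u^r|\le e_r^2/t_r^2.\tag{5}$$
Also $|y_i^0|\le2|y_i^0-x_i^0|$ on $A_0$, so $e_0\le2R$.

For $r<n$ and $i\in V_{r+1}$ we have
$$y_i^{r+1}-(Pu^r)_i=x_i^{r+1}+\sum_{i'\notin V_r}P_{ii'}w^r_{i'}.$$
By (4), the first term on the right is at most $\eta$ in modulus, and the indices in $U_r$ contribute at most $\eta R$. The remaining indices lie in $D_r\setminus V_r$, where $|P_{ii'}|\le\eta$. They contribute at most $\eta R\sqrt M$. The total is at most $3\eta R\sqrt M$. Since $|A_{r+1}|\le M$, we obtain
$$e_{r+1}\le\|Pu^r\|_2+3\eta RM.\tag{6}$$

*Step 3: contraction.* We claim that $e_r\le2R\theta^{2r}$ for $0\le r\le n$. This holds for $r=0$. Suppose it holds for some $r<n$. By (5), $u^r$ is supported on at most $4R^2/t^2$ points of $\Omega'$. The contraction hypothesis and (6) give
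$$e_{r+1}\le2R\theta^{2r+3}+\tfrac32R(1-\theta)\theta^{2n}\le2R\theta^{2r+2},$$
which proves the claim.

It follows that $e_n\le2R\theta^{2n}<t_n$. So $A_n$ is empty, that is, $|x_j^n(\gamma')|<t_n$. This holds for every $\gamma'$ within distance $R$ of a quiet input, and Gaussian isoperimetry gives (3). □

### 2.4. A bound without a logarithm

**Proposition 1.** *Let $0<\varepsilon\le1$. There are $\sigma_0,C>0$, depending only on $\varepsilon$ and $\theta$ (and on $\ell_0$ in case (b)), such that every field with $\sigma(x)\le\sigma_0$ satisfies $\mathbb E\|x\|_*\le\varepsilon$ in each of the following cases.*

(a) *$|\Omega|\le N$ with $N\ge2$, and $\Omega$ is $(C\log N)$-contracting.*

(b) *$\Omega\subseteq\mathbb N$, and $\Omega\cap[\ell,\infty)$ is $(\log^2\ell)$-contracting for every $\ell\ge\ell_0$.*

*Proof.* Put $t=\varepsilon(1-\theta)/8$, $R_\nu=2^\nu R_0$ and $\sigma_0=e^{-R_0^2/4}$, where $R_0$ is a large constant. We apply Lemma 2 successively for $\nu=1,2,\dots$, with radius $R_\nu$ and a threshold $t_\nu\in[2^{-\nu}t,t]$.

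The field entering step $\nu$ has $\sigma\le e^{-R_{\nu-1}^2/4}=e^{-R_\nu^2/16}$, while $R_\nu/t_\nu\le R_\nu^2/t$. Thus (2) holds at every step if $R_0$ is large.

(a) Let $\nu_*$ be the least $\nu\ge1$ with $Ne^{-R_\nu^2/4}\le\varepsilon/2$. Then $R_{\nu_*}^2=O(\log N)$. For $\nu\le\nu_*$ take $\Omega'=\Omega$ and
$$t_\nu=t\,(2^{-\nu}+2^{\nu-\nu_*-1}).$$
We have $\sum t_\nu\le2t$ and $R_\nu/t_\nu\le2R_{\nu_*}/t$. The contraction hypothesis of Lemma 2 therefore holds at every step when $C$ is large. The vectors $z$ vanish, the vectors $b$ contribute at most $\varepsilon/4$, and the last field has expected $\ell^\infty$ norm at most $\varepsilon/2$.

(b) Take $t_\nu=2^{-\nu/2}t$, $\ell_\nu=\exp(R_\nu^2/64)$ and $\Omega'=\Omega\cap[\ell_\nu,\infty)$. For large $R_0$ we have $\ell_\nu\ge\ell_0$ and
$$\frac{4R_\nu^2}{t_\nu^2}=\frac{4R_\nu^3}{R_0t^2}\le\log^2\ell_\nu,$$
so every step is allowed. The vectors $b$ contribute at most $3\varepsilon/8$. The vector $z$ from step $\nu$ satisfies
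$$\mathbb E\|z\|_\infty\le\ell_\nu e^{-R_\nu^2/32}=e^{-R_\nu^2/64},$$
and these bounds sum to at most $\varepsilon/2$ for large $R_0$.

The successive fields are bounded in $\ell^2$ by $|\gamma|$. Each of their coordinates tends to zero almost surely, because its variances are summable. Hence, almost surely, they tend weakly to zero, and their pairing with every $h\in\mathcal E$ vanishes in the limit. □

### 2.5. Proofs of the theorems

*Proof of Theorems 1 and 2.* Put $\Omega=F\setminus I$, and write $\mathbf\Phi_J$ for the subdictionary indexed by $J$. Let $Q$ project orthogonally onto the complement of the range of $\mathbf\Phi_I$, and set
$$P=\mathrm{Id}-B^{-1}\mathbf\Phi_\Omega^*Q\mathbf\Phi_\Omega,\qquad W=(\mathbf\Phi_I^*\mathbf\Phi_I)^{-1}\mathbf\Phi_I^*\mathbf\Phi_\Omega,\qquad\theta=\Big(1-\frac a{2B}\Big)^{1/6}.$$
Then $0\le P\le\mathrm{Id}$ and $\|W\|\le\sqrt{B/a}$. Every column of $W$ has norm at most $\mu_2/a$.

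Suppose that $v$ is supported in $T\subseteq\Omega$ and that $I\cup T$ has Riesz bound $a$. Then $\|Q\mathbf\Phi_\Omega v\|^2\ge a\|v\|_2^2$, and so
$$\|Pv\|_2^2\le\langle Pv,v\rangle\le(1-a/B)\|v\|_2^2\le\theta^6\|v\|_2^2.$$
Thus the second hypothesis of Theorem 1 gives case (a) of Proposition 1, and that of Theorem 2 gives case (b).

Let
$$\mathcal K=\{h\in\ell^1(F):\mathbf\Phi h=0,\ \|h_\Omega\|_1\le1\},\qquad Z(s)=\sup_{h\in\mathcal K}\langle s,h_I\rangle.$$
Every $h\in\mathcal K$ satisfies $h_\Omega\in\mathcal E$ and $h_I=-Wh_\Omega$. If $Z(s)\le1/2$, then $s$ is recovered. Indeed, for $S$ with signs $s$ and nonzero $h\in\ell^1\cap\ker\mathbf\Phi$,
$$\|S+h\|_1-\|S\|_1\ge\langle s,h_I\rangle+\|h_\Omega\|_1\ge\tfrac12\|h_\Omega\|_1>0.$$

Fix a finite set $I_0\subseteq I$. The map $x(\gamma)=\sqrt{a/B}\,W^*\gamma$ on $\mathbb R^{I_0}$ is a field with $\sigma(x)\le\mu_2/\sqrt{aB}$, and $Z(\gamma)\le\sqrt{B/a}\,\|x(\gamma)\|_*$. Apply Proposition 1 with $\varepsilon=\frac16\sqrt{a/B}$; this fixes $c$ and $C$. Jensen's inequality then gives
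$$\mathbb EZ(1_{I_0}s)\le\sqrt{\pi/2}\;\mathbb EZ(\gamma)\le\tfrac14.$$
The function $Z$ is convex and $\kappa$-Lipschitz, where $\kappa=\sup_{\mathcal K}\|h_I\|_2$. Convex concentration, rescaled to $[-1,1]$, yields
$$\mathbb P\big(Z(1_{I_0}s)>\tfrac12\big)\le\exp\big(-1/(128\kappa^2)\big).\tag{7}$$

Let $I_0$ increase to $I$. Since $\mathcal K\subseteq\ell^1$, the inequality $Z(s)>1/2$ implies $Z(1_{I_0}s)>1/2$ eventually. By Fatou's lemma, (7) also holds for $Z(s)$. The column bound on $W$ gives $\kappa\le\mu_2/a$, which proves Theorem 2.

For Theorem 1, let $h\in\mathcal K$ and let $T$ index the $m$ largest entries of $h_\Omega$ in modulus. Then $\|h_{\Omega\setminus T}\|_2^2\le1/m$, and
$$a\|h_{I\cup T}\|_2^2\le\|\mathbf\Phi h_{I\cup T}\|^2=\|\mathbf\Phi h_{\Omega\setminus T}\|^2\le B/m.\tag{8}$$
Hence $\kappa^2\le B/(am)$. □

*Proof of Theorem 3.* Take $\Omega=F$ and $P=\mathrm{Id}-B^{-1}\mathbf\Phi^*\mathbf\Phi$, with $\theta$ as above. Then $\mathcal E=\ker\mathbf\Phi$ and $\Omega$ is $m$-contracting. Let $\delta_i$ be the indicator of $i\in I$, and put
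$$Y=\sup\Big\{\sum_i\delta_i|h_i|:h\in\mathcal E,\ \|h\|_1\le1\Big\}.$$
If $Y<1/2$, the null space property holds on $I$, so every $S$ supported in $I$ is recovered. Symmetrization and contraction give
$$\mathbb EY\le p+2\,\mathbb E\|(s_i\delta_i)_i\|_*,$$
where the $s_i$ are independent uniform signs.

Choose $\tau$ with $\mathbb P(|\gamma_1|\ge\tau+1)=p$. Realize $s_i=\operatorname{sign}\gamma_i$ and $\delta_i=1_{\{|\gamma_i|\ge\tau+1\}}$. Since $|\Theta_\tau(\gamma_i)|\ge\delta_i$, a second use of contraction gives
$$\mathbb E\|(s_i\delta_i)_i\|_*\le\mathbb E\|\Theta_\tau(\gamma)\|_*.$$
The map $\Theta_\tau(\gamma)$ is a field whose $\sigma$ tends to zero with $p$. Proposition 1(a), with $\varepsilon=1/32$, therefore gives $\mathbb EY\le1/8$ for small $p_0$.

As in (8), $\|h\|_2^2\le2B/(am)$ for all $h$ in the supremum defining $Y$. Convex concentration now gives $\mathbb P(Y>1/4)\le\exp(-am/(256B))$. □

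**Remark.** For normalized atoms there is a sufficient condition for Theorem 1 that can be checked in polynomial time. Suppose that $\|\mathbf\Phi_I^*\mathbf\Phi_I-\mathrm{Id}\|\le1/4$ and $\mu_2\le1/8$. Suppose also that, for distinct $\ell,\ell'\notin I$,
$$|\langle\mathbf g_\ell,\mathbf g_{\ell'}\rangle|\le\frac1{4m},\qquad|\langle\mathbf\Phi_I^*\mathbf g_\ell,\mathbf\Phi_I^*\mathbf g_{\ell'}\rangle|\le\frac1{32m}.$$
For $T\subseteq F\setminus I$ with $|T|\le m$, Gershgorin's theorem gives $\mathbf\Phi_T^*\mathbf\Phi_T\ge\frac34\mathrm{Id}$ and $\|\mathbf\Phi_I^*\mathbf\Phi_T\|\le\frac14$. So the second hypothesis of Theorem 1 holds with $a=1/2$.

### 2.6. A converse

**Proposition 2.** *Given $a$ and $B$, there is $C_1$ with the following property. Let $\mathbf\Phi$ be finite and besselian with bound $B$, and let $m\ge1$. Suppose that all sets of at most $C_1m$ atoms have Riesz bound $a$. If the atoms of $I\cup T$ are linearly dependent for some $T$ with $|T|\le m$, then a random sign pattern on $I$ fails to be recovered with probability at least $e^{-C_1m}$.*

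*Proof.* We may assume that $T\cap I=\emptyset$. Let $h\in\ker\mathbf\Phi$ be a unit vector supported in $I\cup T$, so that $\|h_T\|_1\le\sqrt m$. Put $\lambda=a/(a+B)$ and $n=\lceil65m/\lambda^2\rceil$, and let $J$ index the $n$ largest entries of $h_I$ in modulus.

For large $C_1$ we have $a\|h_{J\cup T}\|_2^2\le B\|h_{I\setminus J}\|_2^2$, and hence $\|h_{I\setminus J}\|_2^2\ge\lambda$. Each entry on $I\setminus J$ has square at most $1/n$. We can therefore form between $\lambda n/4$ and $n$ disjoint groups of these entries, each of squared norm at least $1/n$.

By the Paley–Zygmund inequality and symmetry, each group contributes at least $1/(2\sqrt n)$ to $\langle s,h_I\rangle$ with probability at least $3/32$. The remaining entries contribute a nonnegative amount with probability at least $1/2$. So, with probability at least $\frac12(3/32)^n$,
$$\langle s,h_I\rangle\ge\lambda\sqrt n/8>\|h_T\|_1.$$
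On this event $\|S-uh\|_1<\|S\|_1$ for small $u>0$. □

Suppose instead that $I\cup T$ is only nearly dependent, with $\|\mathbf\Phi h\|\le\sqrt a/2$ for a unit vector $h$ supported there. Then the proposition, with $a/4$ in place of $a$, applies to the nearby dictionary $\mathbf\Phi-(\mathbf\Phi h)h^*$.

## 3. Wavelet and local cosine dictionary

### 3.1. Basis functions

Let $\{\phi_k\}\cup\{\psi_{j,k}\}_{j\ge0}$ be an orthonormal wavelet basis of $L^2(\mathbb R)$, with $\psi_{j,k}(x)=2^{j/2}\psi(2^jx-k)$. Let
$$g_{n,m}(x)=\sqrt2\,g(x-n)\cos\big(\omega_m(x-n)\big),\qquad\omega_m=\pi(m+\tfrac12),\quad m\ge0,$$
be an orthonormal local cosine basis, called a Wilson basis in [2]. We assume that $\phi$, $\psi$ and $g$ are $C^1$ and compactly supported. Unions of this kind are used to separate transients from tonal components in audio signals [8].

Fix $n_0\ge1$. The dictionary $\mathbf\Phi$ consists of the $\phi_k$ with $|k|\le n_0$, the $\psi_{j,k}$ with $|k|\le n_02^j$, and the $g_{n,m}$ with $|n|\le n_0$. It is infinite and besselian with bound 2. Constants in this section may depend on it.

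The *scale* $j(u)$ of an atom $u$ is $j$ for $\psi_{j,k}$ and for $g_{n,m}$ with $2^j\le m<2^{j+1}$. It is 0 for $\phi_k$ and $g_{n,0}$. Let $N_j(I)$ count the atoms of scale $j$ in $I$. The next lemma is a two-sided variant of [2, Lemma 2] and is proved in Appendix A.

**Lemma 3.** *If $u$ and $w$ belong to different bases, then*
$$|\langle u,w\rangle|\le C\,2^{-j(w)/2}\,2^{-|j(u)-j(w)|/2}.$$

### 3.2. Supports of positive density

**Corollary 1.** *Given $a>0$ and $j_1$, there are $\rho_0,c>0$ with the following property. Suppose that $N_j(I)\le\rho2^j$ for all $j$, where $\rho\le\rho_0$. Suppose also that, for every $j\ge j_1$, the set $I$ has Riesz bound $a$ after any $j^2$ atoms of scale at least $j$ are added. Then Basis Pursuit recovers a random sign pattern on $I$ with probability at least $1-e^{-c/\rho}$.*

*Proof.* By Lemma 3,
$$\mu_2^2\le C\sup_{j'}\sum_jN_j(I)\,2^{-j}\,2^{-|j-j'|}\le C'\rho.$$
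Enumerate the atoms by increasing scale. If atom number $\ell$ has scale $j$, then $\ell\le C2^j$, so $\log\ell\le j$ for large $\ell$. Now apply Theorem 2. □

We next give an arithmetic condition that controls the added atoms. Fix $K>0$ and $0<\beta\le1$. Call $\Lambda\subseteq\mathbb Z$ *uniform of density $\rho$* if
$$\Big|\sum_{k\in J}\big(1_\Lambda(k)-\rho\big)e^{ik\omega}\Big|\le K|J|^{1-\beta}\tag{9}$$
for all finite intervals $J\subset\mathbb Z$ and all real $\omega$. The *$\Lambda$-atoms* are the $\psi_{j,k}$ with $k\in\Lambda$ and the $g_{n,m}$ with $m\in\Lambda$. Let $\chi$ be their indicator function. The following lemma is also proved in Appendix A.

**Lemma 4.** *Let $u,u'$ be atoms of the same basis, both of scale at least $j_*\ge1$. Let $w$ range over the atoms of $\mathbf\Phi$ in the other basis with $j(w)\ge1$. Then*
$$\Big|\sum_w\big(\chi(w)-\rho\big)\langle u,w\rangle\langle u',w\rangle\Big|\le C\,2^{-\beta j_*/10},$$
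*where $C$ depends only on $K$, $\beta$ and the dictionary.*

Write $I^\psi$ and $I^g$ for the parts of $I$ in the two bases.

**Corollary 2.** *Given $K$ and $\beta$, there are $\rho_0,c>0$ such that, for each $0<\rho\le\rho_0$, there is $j_0$ with the following property. Let $\Lambda$ be uniform of density $\rho$. Let $I$ be any set of $\Lambda$-atoms of scale at least $j_0$ with $\|\mathbf\Phi_{I^\psi}^*\mathbf\Phi_{I^g}\|\le1/2$. Then Basis Pursuit recovers a random sign pattern on $I$ with probability at least $1-e^{-c/\rho}$.*

*Proof.* Let $T$ consist of at most $j^2$ atoms outside $I$, all of scale at least $j\ge1$. Take $j_0\ge1$. Lemma 4 and Bessel's inequality give
$$\|\mathbf\Phi_{I^g}^*\mathbf\Phi_{T^\psi}\|^2\le\rho+Cj^22^{-\beta j/10},\qquad \|\mathbf\Phi_{I^\psi}^*\mathbf\Phi_{T^g}\|^2\le\rho+Cj^22^{-\beta j/10}.$$
Lemma 3 gives $\|\mathbf\Phi_{T^\psi}^*\mathbf\Phi_{T^g}\|\le Cj^22^{-j/2}$.

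Assume that $\rho\le1/400$. Then, for $j\ge j_1$ with $j_1$ independent of $\rho$, the matrix of inner products between the two parts of $I\cup T$ has norm at most $3/4$. So $I\cup T$ has Riesz bound $1/4$.

Finally, (9) with $\omega=0$ gives $N_j(I)\le C\rho2^j$ for all $j$, once $j_0$ is large in terms of $\rho$. Apply Corollary 1. □

**Example 2.** Let $q$ be a large integer and put
$$\Lambda=\{k\in\mathbb Z:\ \sqrt2\,k^2\bmod1<1/q\}.$$
Weyl's inequality and Vaaler's approximation of intervals [11] show that $\Lambda$ is uniform of density $1/q$, with $K$ and $\beta$ independent of $q$. Among the $\Lambda$-atoms of scale at least $j_0$, let $I$ contain the wavelets supported in $[0,1/q]$ and the cosines whose index $m$ is a multiple of $q$.

For fixed $n$, the function $\sum_{q\mid m}d_me^{i\omega_m(x-n)}$ is a unimodular factor times a function of period $2/q$. Its squared $L^2$ norm on $[0,1/q]$ is therefore at most $(2/q)\sum_m d_m^2$. Hence $\|\mathbf\Phi_{I^\psi}^*\mathbf\Phi_{I^g}\|\le Cq^{-1/2}$, and Corollary 2 applies.

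By (9), this explicit infinite support has order $2^j/q^2$ atoms from each basis at every large scale $j$. The two parts overlap in both time and frequency. Basis Pursuit recovers the sign pattern with probability at least $1-e^{-cq}$, whatever the summable magnitudes. The condition in [2], which covers all signs, requires $N_j=o(2^{j/2})$.

## 4. Conclusion

In a real besselian dictionary, a small 2-Babel function and a Riesz bound that survives $C\log N$ additional atoms ensure recovery of most sign patterns on a prescribed support. The order of this test is optimal. In the wavelet/Wilson dictionary on a bounded time interval, the infinite version of the test certifies deterministic supports that fill a fixed proportion of every large scale.

The constants obtained here are small and have not been optimized. The results concern noiseless Basis Pursuit, and we make no claim about greedy algorithms.

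## Appendix A. Time-frequency estimates

*Proof of Lemma 3.* Let $j$ be the scale of the wavelet or scaling function, and $j'$ that of the cosine.

If $j'\ge j$, one integration by parts bounds the inner product by $C2^{j/2}2^{-j'}$. If $j'<j$, the wavelet has mean zero and the cosine atom is $C2^{j'}$-Lipschitz, which gives the bound $C2^{-3j/2}2^{j'}$.

Both bounds equal $C2^{-j/2-|j-j'|}$. This implies the claim for either assignment of $u$ and $w$. □

*Proof of Lemma 4.* Let $\Sigma_j$ be the part of the sum with $j(w)=j$, and put
$$d=\max\{|j-j(u)|,\ |j-j(u')|\}.$$
There are at most $C2^j$ terms, so Lemma 3 gives $|\Sigma_j|\le C2^{-d/2}$.

For a second bound, a change of variables gives
$$\langle\psi_{i,k},g_{n,m}\rangle=2^{-i/2}\operatorname{Re}\big(e^{\mathrm i\omega_m(2^{-i}k-n)}\alpha\big),\qquad\alpha=\sqrt2\int\psi(y)\,g\big(2^{-i}(k+y)-n\big)\,e^{\mathrm i\omega_m2^{-i}y}\,dy.$$
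The phase is affine in each of $k$ and $m$. The amplitude $\alpha$ is bounded, and it changes by at most $C2^{-i}$ when $k$ or $m$ changes by one.

The sum $\Sigma_j$ runs over boundedly many intervals of length at most $C2^j$ in one of these two indices. On each interval, $\langle u,w\rangle\langle u',w\rangle$ is a sum of four terms. Each term is the product of an affine phase, a constant of modulus at most $2^{d-j}$, and a bounded amplitude of total variation at most $C2^d$. Summation by parts and (9) give $|\Sigma_j|\le C2^{2d-\beta j}$.

Take the geometric mean of the two bounds with weights $9/10$ and $1/10$. Since $j\ge j_*-d$, we get
$$|\Sigma_j|\le C\,2^{-d/4-\beta j/10}\le C\,2^{-\beta j_*/10}\,2^{-3d/20}.$$
Sum over $j$, using $d\ge|j-j(u)|$. □
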